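# Recurrent Neural Networks with Multiplicative Noise Recognize Exactly the Two-Variable Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which languages a recurrent neural network (RNN) can recognize while noise acts on its hidden states. We study the multiplicative noise of Lim, Erichson, Hodgkinson and Mahoney, under which each neuron receives Gaussian noise proportional to its own drift. At every noise level, the languages recognized with bounded error are exactly those definable in two-variable first-order logic with order, the class DA. The upper bound holds on an unbounded state space, for every width, every measurable drift of linear growth and every measurable readout. Smooth gated networks attain it. For every other regular language we find the length at which recognition breaks down. With $d$ neurons, a random initial state and small relative noise $\tau$, the logarithm of this length is at most $(1+o(1))\,d/(2\tau^2)$, and the constant is sharp.

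## 1 Introduction

The Noisy RNNs (NRNNs) of Lim et al. [1] are discretizations of the stochastic differential equation

$$dh_t=f(h_t,x_t)\,dt+\epsilon\big(\sigma_1I+\sigma_2\operatorname{diag}f(h_t,x_t)\big)\,dB_t. \tag{1}$$

That work expands the training loss in $\epsilon$ at a fixed sequence length. It also warns that the noise may harm long-term memory.

The multiplicative term in (1) has an unusual feature: a neuron at rest receives no noise. Keeping a value is therefore free, while every change risks an error. In the classical theory of noisy computation, by contrast, Gaussian noise acts at every step. A bounded network then cannot even remember the first letter of its input [4].

We ask which tasks a network can solve at all input lengths when only change is noisy. The answer is a well-known class from logic and algebra. Such a network can decide whether the first letter is $a$, or whether the last $a$ is immediately preceded by $b$. It cannot decide whether the input contains $aa$, whether it belongs to $(ab)^*$, or whether the number of $a$'s is even. No choice of width or architecture changes this.

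**Contributions.**

- We show that any readout of a long noisy trajectory is nearly unaffected by omitting a typical step (Theorem 1). This needs no continuity of the drift. It rules out parity for every noise in (1) with $\sigma_2>0$ (Corollary 1).
- We show that NRNNs with multiplicative noise recognize exactly the class DA (Theorem 2). With additive noise instead, or with a drift of polynomial growth, one neuron recognizes every language (Proposition 1).
- We find the sharp exponent of the memory horizon for regular languages outside DA. It depends on neither the language nor the size of its automaton (Theorem 3).

Proofs are given in the Supplementary Material (**SM**).

**Notation.** We write $h^i$ for the $i$th coordinate of $h$, $\|h\|$ for its Euclidean norm, and $\odot$ for the coordinatewise product. Lebesgue measure is $|\cdot|$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. A Markov kernel acts on functions by $P\psi(h)=\int\psi(h')P(h,dh')$. The alphabet $\Sigma$ is finite, and $1_L$ is the indicator of a language $L\subseteq\Sigma^*$.

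## 2 Related Work

**Computation under Noise.** Rabin [2] showed that finite probabilistic automata with an isolated cut-point recognize only regular languages. Maass and Orponen [3] extended this to bounded analog systems with sufficiently regular noise densities. The closest result to ours is due to Maass and Sontag [4]. They showed that bounded networks under additive Gaussian noise recognize exactly the *definite* languages, those decided by a suffix of fixed length. Ben-Hur, Roitershtein and Siegelmann [5, 6] allowed state-dependent noise. They proved that weakly ergodic Markov operators give definite languages and that quasi-compact ones give regular languages.

Our kernels need not have either property. They are singular wherever a drift coordinate vanishes, and they act at arbitrarily small and large scales. Even regularity therefore needs a new argument. The class we obtain lies strictly between the two classical ones.

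**Noise and State Tracking in RNNs.** The multiplicative term of (1) is a Gaussian counterpart of zoneout [7], which randomly cancels the updates of individual neurons. Oliva and Lago-Fernández [8] study experimentally how noise shapes the automata that RNNs learn. Recent theory treats the algebraic expressivity of deterministic recurrences [9] and the accumulation of errors in affine ones [10].

**Tools.** The characterizations of DA that we use are due to Schützenberger [11] and to Thérien and Wilke [12]; see the survey [13]. Our regularity argument adapts the cancellation idea of Ehrenfeucht, Parikh and Rozenberg [14]. Our covering lemma is a variant of Solyanik's estimate for boxes [15], proved by iterating over coordinates as in Hagelstein and Parissis [16]. For a single kernel, Theorem 1 gives the "zero" alternative in the zero-two law of Ornstein and Sucheston [17].

## 3 Noisy RNNs as Language Recognizers

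### 3.1 The Model

Encode each letter $a$ by an input vector $x_a$, and take one Euler–Maruyama step of size $\delta$ per letter. Put $g_a=\delta f(\cdot,x_a)$ and $\tau=\epsilon\sigma_2/\sqrt\delta>0$. Unless stated otherwise, $\sigma_1=0$. On input $w=w_1\cdots w_n$, the state $h_m\in\mathbb R^d$ starts from a fixed $h_0$ and follows

$$h_m=h_{m-1}+g_{w_m}(h_{m-1})\odot(\mathbf 1+\tau\xi_m), \tag{2}$$

where the $\xi_m$ are independent standard Gaussian vectors.

**Assumption A.** Each $g_a$ is Borel, and $\|g_a(h)\|\le K(1+\|h\|)$ for some constant $K$.

This covers every Lipschitz drift, including the drift $Ah+\tanh(Wh+Ux+b)$ of [1].

**Definition 1 (Recognition).** A *readout* is a Borel function $F:\mathbb R^d\to[0,1]$. The acceptance probability of a word $w$ of length $n$ is $p(w)=\mathbb EF(h_n)$. The network recognizes $L$ *with a gap* if, for some $\Delta>0$, we have $p(w)-p(w')\ge\Delta$ for all $w\in L$ and $w'\notin L$. It recognizes $L$ *with error $\beta$* if $|p(w)-1_L(w)|\le\beta$ for all $w$.

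### 3.2 The Class DA

A *monomial* of degree $k$ is a language $A_0^*a_1A_1^*\cdots a_kA_k^*$ with $A_j\subseteq\Sigma$ and $a_j\in\Sigma$. It is *unambiguous* if each of its words has only one such factorization. The following conditions on $L$ are equivalent [11, 12, 13], and they define DA.

- $L$ is definable in first-order logic with two variables, letter predicates and the order on positions.
- $L$ is a finite union of unambiguous monomials.
- The syntactic monoid of $L$ is finite and satisfies $(rst)^\omega s(rst)^\omega=(rst)^\omega$, where $z^\omega$ is the idempotent power of $z$.

## 4 Implicit Insensitivity to Single Steps

Our first result uses only a bound on the signal-to-noise ratio of each neuron.

**Definition 2 (Admissible kernel).** A kernel $P$ on $\mathbb R^d$ is *$\kappa$-admissible* if $P(h,\cdot)$ is the law of $h+g(h)+s(h)\odot\xi$, where $g$ and $s$ are Borel, $s^i\ge0$, and $|g^i|\le\kappa s^i$ for all $i$.

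The kernels of (2) are $1/\tau$-admissible. Consider a chain $(h_m)$ with kernels $P_1,P_2,\dots$. Let $h_n^{-m}$ be the final state when $P_1,\dots,P_n$ are applied with $P_m$ omitted, and set

$$\mathcal I_n=\sup_F\frac1n\sum_{m=1}^n\big|\mathbb EF(h_n)-\mathbb EF(h_n^{-m})\big|,$$

where $F$ ranges over all readouts.

**Theorem 1 (A typical step can be omitted).** *Let $P_1,P_2,\dots$ be $\kappa$-admissible and let $h_0$ be fixed. Suppose that for some $C,G\ge1$,*

$$\mathbb E\|h_n\|\le CG^n\quad\text{for all }n. \tag{3}$$

*Then $\mathcal I_n\to0$.*

Assumption A implies (3). The difficulty is that a nonzero Gaussian step never leaves the state unchanged. A network might detect each step by keeping its state on a very thin set that the step almost always leaves. The proof shows that doing so costs volume. Leaving a thin set spreads the law of the state by a large factor, and no step concentrates it by more than a bounded factor. By (3), the available volume grows only exponentially, so few steps can be detected in this way.

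The theorem also constrains the mixed noise used in the experiments of [1].

**Corollary 1.** *Consider the Euler–Maruyama scheme for (1) with any $\sigma_1\ge0$ and $\sigma_2>0$, under Assumption A. Let $w$ be uniform on $\Sigma^n$, and let $w^{(m)}$ be $w$ with its $m$th letter resampled. Then*

$$\frac1n\sum_{m=1}^n\mathbb E\,|p(w)-p(w^{(m)})|\to0.$$

*In particular, no such network recognizes parity with a gap.*

## 5 Implications in Language Recognition

Call a position of a word *critical* for $L$ if deleting the letter at that position changes membership in $L$. The following is our main result.

**Theorem 2 (The power of multiplicative noise).** *Fix any $\tau>0$. For a language $L\subseteq\Sigma^*$, the following are equivalent.*

1. *Some network (2) satisfying Assumption A recognizes $L$ with a gap.*
2. *For every $\beta\in(0,1)$, some network (2) of width $O_L(1+\tau^2/\beta)$ recognizes $L$ with error $\beta$. Its drift is smooth and Lipschitz, and its readout is the indicator of a half-space.*
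3. *The number of critical positions in a word is bounded.*
4. *$L$ belongs to DA.*

Regularity of $L$ is part of the conclusion. The equivalence of statements 3 and 4 is elementary and may be known; the contribution is their equivalence with 1 and 2.

For a language outside DA, the worst-case error of every network is at least $1/2$. By Jensen's inequality, the expected cross-entropy under noise then has supremum at least $\log2$ over the inputs. This holds however small $\epsilon$ is.

The networks in statement 2 may update their neurons, and make errors, arbitrarily often. They succeed because, on each input, only boundedly many updates need to be correct.

**Remark 1 (Other noise models).** The proof that 1 implies 4 applies to all admissible kernels with $g$ and $s$ of linear growth. This includes (2) with independent additive Gaussian noise. Theorem 2 also holds for zoneout, where $1+\tau\xi^i$ is replaced by a nonconstant Bernoulli variable rescaled to have mean one. There the upper bound needs no growth assumption (see Section C.3 in **SM**).

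The two hypotheses behind Theorem 1 cannot be dropped.

**Proposition 1.** *For every language $L$, every noise level and every $\beta>0$, one neuron with a Borel drift and a Borel readout recognizes $L$ with error $\beta$ in each of these settings:*

- *(a) purely additive noise and a drift of linear growth;*
- *(b) the noise of (2) and a drift of polynomial growth.*

Thus a growing state can outrun additive noise. Under Assumption A it cannot outrun multiplicative noise.

## 6 The Memory Horizon

We next ask how long a network can postpone failure. Let $h_0$ be uniform on $[1,2]^d$. Let $T(L,d,K,\tau)$ be the supremum of all $n$ such that some network (2) of width $d$, satisfying Assumption A with constant $K$, has error at most $1/3$ on all words of length at most $n$.

The initial state must be random here. From an exactly known state, a rescaled and truncated copy of the network in Proposition 1(b) handles any prescribed finite length.

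**Theorem 3 (Sharp horizon).** *Let $L$ be a regular language outside DA, and let $d\ge1$. Then*

$$\limsup_{\tau\to0}\tau^2\log T\le\frac d2\quad\text{for every }K,\qquad\lim_{K\to\infty}\liminf_{\tau\to0}\tau^2\log T=\frac d2.$$

The probability that noise nearly cancels a simultaneous update of all $d$ neurons is about $e^{-d/(2\tau^2)}$. The theorem says that no encoding overcomes this event, and that every other source of error can be made negligible. In the parameters of (1), the exponent is $d\delta/(2\epsilon^2\sigma_2^2)$. Wide networks with small noise can therefore be accurate on very long inputs, even outside DA.

## 7 Conclusion

Noise proportional to the drift leaves an RNN with exactly the power of two-variable logic. Every other regular language has a finite memory horizon, and we have identified its optimal exponent.

Three questions remain open. First, our construction uses a gated drift. The upper bound covers the one-layer drift of [1], but we do not know whether that drift reaches all of DA. Second, we have not determined the exact class when $\sigma_1>0$ in (1). It differs from DA: a neuron with constant drift $-\sigma_1/\sigma_2$ is a noiseless clock, so every set of lengths can be recognized. Third, we have not treated continuous time.

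---

# Supplementary Material (SM)

## A Notation and Background

A *box* $R$ is a product of compact intervals, some of which may be single points. Let $\nu_R$ be the product of the uniform probability measures on these intervals.

For a Borel function $\psi\ge0$, let $\mathcal M_i\psi(z)$ be the supremum of the averages of $\psi$ over segments in direction $i$ that contain $z$, including the segment $\{z\}$. This function is Borel, because it suffices to use endpoints at rational distances from $z$. Put $\mathcal M=\mathcal M_1\cdots\mathcal M_d$. The one-dimensional Hardy–Littlewood theorem and Fubini's theorem give an absolute constant $C_0\ge1$ such that

$$\|\mathcal M\psi\|_2\le C_0^d\|\psi\|_2,\qquad\int\psi\,d\nu_R\le\mathcal M\psi(z)\quad\text{for every box }R\ni z. \tag{4}$$

Let $\varphi$ be the standard normal density, and define

$$c=2\varphi(1+\kappa),\qquad b_k=2k\,\varphi\big((k-1-\kappa)_+\big),\qquad B=\sum_{k\ge1}b_k,\qquad\Lambda=(BC_0)^d.$$

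Then $c<1\le B$ and $B=O((1+\kappa)^2)$.

A Borel set $E$ is *$\eta$-escaping* for a kernel $P$ if $P(h,E)\le\eta$ for all $h\in E$. For a chain with kernels $P_m$, let

$$V_n(\eta)=\sup\frac1n\sum_{m=1}^n\mathbb P(h_{m-1}\in E_m),$$

where each $E_m$ ranges over the $\eta$-escaping sets for $P_m$.

**Organizational Details.** Section B proves Theorem 1 and Corollary 1. Sections C, D and E prove Theorem 2, Proposition 1 and Theorem 3, respectively.

## B Insensitivity to Single Steps: Proof of Theorem 1

We need four lemmas. The first two show that escaping sets are small in an operator sense.

**Lemma 1.** *Let $E\subseteq\Omega\subseteq\mathbb R^d$ be Borel sets with $|\Omega|<\infty$, and let $\lambda>0$. Suppose that each point of $E$ lies in a box $R\subseteq\Omega$ with $\nu_R(E)\le\lambda^d$. Then $|E|\le2d\lambda|\Omega|$.*

*Proof.* We may assume $\lambda<1$. Fix $\mu\in(\lambda,1]$ and put $E_0=E$. For $k=1,\dots,d$, obtain $E_k$ from $E_{k-1}$ by removing every point that lies in an open segment $I$ in direction $k$, with rational endpoints in that coordinate, such that

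$$|I\cap E_{k-1}|<\mu\,|I\cap\Omega|.$$

Here the measure is one-dimensional. The sets $E_k$ are Borel.

Fix a line $\ell$ in direction $k$. A compact set of removed points on $\ell$ is covered by finitely many such segments, and a minimal subcover covers each point at most twice. So the removed points on $\ell$ have measure at most $2\mu|\ell\cap\Omega|$. By Fubini's theorem, $|E_{k-1}\setminus E_k|\le2\mu|\Omega|$.

Now let $z\in E_k$ lie in a box $R\subseteq\Omega$. The segment of $R$ through $z$ in direction $k$ has at least a fraction $\mu$ of its points in $E_{k-1}$. This follows by approximation with open rational segments, and it is trivial if the segment is $\{z\}$. By induction on $k$, the average of $1_E$ over the first $k$ coordinates of $R$, with the others fixed at those of $z$, is at least $\mu^k$.

For $k=d$ this gives $\nu_R(E)\ge\mu^d>\lambda^d$. By hypothesis, $E_d$ is therefore empty. Hence $|E|\le2d\mu|\Omega|$, and we let $\mu\downarrow\lambda$. ∎

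**Lemma 2.** *Let $P$ be $\kappa$-admissible and let $E$ be $\eta$-escaping for $P$. For every Borel $\psi\ge0$,*

$$\|P\psi\|_2\le\Lambda\|\psi\|_2,\qquad\|1_EP\psi\|_2\le\big(2d\eta^{1/d}/c\big)^{1/2}\Lambda\|\psi\|_2.$$

*Proof.* If $|g|\le\kappa s$, comparing densities gives

$$c\,\nu_{[-s,s]}\le\mathcal N(g,s^2)\le\sum_{k\ge1}b_k\,\nu_{[-ks,ks]}.$$

This also holds for $s=0$. Let $R(h)=\prod_i[h^i-s^i(h),\,h^i+s^i(h)]$. Take products over the coordinates. Every box in the resulting upper bound contains $R(h)$, so (4) yields

$$P(h,\cdot)\ge c^d\nu_{R(h)},\qquad P\psi(h)\le B^d\mathcal M\psi(z)\quad\text{for all }z\in R(h). \tag{5}$$

Choosing $z=h$ proves the first bound.

For the second, assume $\psi\in L^2$ and fix $t>0$. Put $\Omega=\{\mathcal M\psi>t\}$ and $E'=E\cap\{P\psi>B^dt\}$. By (5), each $h\in E'$ satisfies $R(h)\subseteq\Omega$ and $\nu_{R(h)}(E')\le\eta/c^d$. Lemma 1 gives

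$$|E\cap\{P\psi>B^dt\}|\le(2d\eta^{1/d}/c)\,|\{\mathcal M\psi>t\}|.$$

Integrate against $2t\,dt$ and apply (4). ∎

**Lemma 3.** *Let the $P_m$ be $\kappa$-admissible and assume (3). For $\gamma\in(0,1)$, put*

$$J=(4\Lambda G^{d/2})^{1/\gamma},\qquad\eta=\big(c/(2dJ^2)\big)^d. \tag{6}$$

*(a) If $h_0$ has a density $\rho\in L^2$, then $V_n(\eta)\le2\gamma+\|\rho\|_2(2C/\gamma)^{d/2}2^{-n}$.*

*(b) If $h_0$ is fixed, then $\limsup_nV_n(\eta)\le4\gamma$.*

*Proof.* Fix $\eta$-escaping sets $E_m$. Let $N$ count the $m\le n$ with $h_{m-1}\in E_m$. Put $r=CG^n/\gamma$, so that $\mathbb P(\|h_n\|>r)\le\gamma$.

(a) By Lemma 2 and (6), the operator $Q_m=(1+J1_{E_m})P_m$ has $L^2$ norm at most $2\Lambda$. With $\mathcal B$ the ball of radius $r$ about the origin,

$$\mathbb E\big[(1+J)^N1_{\mathcal B}(h_n)\big]=\int\rho\;Q_1\cdots Q_n1_{\mathcal B}\le\|\rho\|_2(2\Lambda)^n(2r)^{d/2}. \tag{7}$$

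By Markov's inequality and (6),

$$\mathbb P(N\ge\gamma n,\ \|h_n\|\le r)\le\|\rho\|_2(2C/\gamma)^{d/2}2^{-n}.$$

This proves (a). Note that (7) also holds for sub-probability densities, and in every dimension from $1$ to $d$ with the same constants.

(b) Let $s_m$ be the noise coefficient of $P_m$. Define

$$S_m=\{i:s_l^i(h_{l-1})>0\text{ for some }l\le m\}.$$

By admissibility, a coordinate that receives no noise does not move. So $h_m^i=h_0^i$ for $i\notin S_m$.

We claim that for $S\ne\emptyset$, the law of $(h_m^i)_{i\in S}$ restricted to the event $\{S_m=S\}$ is absolutely continuous. Argue by induction, splitting the event according to $S_{m-1}$ and $I=\{i:s_m^i(h_{m-1})>0\}$. The coordinates in $S_{m-1}\setminus I$ are unchanged, so their law is absolutely continuous. Given the past, the coordinates in $I$ have a nondegenerate Gaussian density. The claim follows.

The sets $S_m$ increase to a limit $S_\infty$. Choose $m_0$ with $\mathbb P(S_{m_0}\ne S_\infty)\le\gamma$, and let $\rho_S$ be the densities above at time $m_0$. Choose $D$ such that

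$$\sum_{S\ne\emptyset}\int_{\{\rho_S>D\}}\rho_S\le\gamma.$$

The truncated densities $\rho_S1_{\{\rho_S\le D\}}$ belong to $L^2$. Neither $m_0$ nor $D$ depends on $n$ or on the $E_m$.

Identify $H_S=\{h:h^i=h_0^i\text{ for }i\notin S\}$ with $\mathbb R^S$. On $H_S$, define a $\kappa$-admissible kernel $\tilde P_m$ by setting the drift and noise of $P_m$ to zero outside $S$. Let

$$\tilde E_m=\{h\in E_m\cap H_S:s_m^i(h)=0\text{ for all }i\notin S\}.$$

The two kernels agree at points of $\tilde E_m$, so $\tilde E_m$ is $\eta$-escaping for $\tilde P_m$. If $S=\emptyset$, then $\tilde E_m$ is empty because $\eta<1$.

On $\{S_{m_0}=S_\infty=S\}$, the original chain after time $m_0$ coincides with the $\tilde P$-chain driven by the same noise. Its visits to $E_m$ are then visits to $\tilde E_m$. Apply (7) from time $m_0$ to each truncated density, and sum over $S$. Outside three events of probability at most $\gamma$ each, the event $N\ge m_0+\gamma n$ has probability $O(2^{-n})$, uniformly in the $E_m$. Hence $V_n(\eta)\le4\gamma+m_0/n+O(2^{-n})$. ∎

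**Lemma 4.** *For any Markov chain, any integer $q\ge1$ and any $\eta>0$,*

$$\mathcal I_n\le\frac2q+\frac{q^2}{\eta n}+(q+1)V_n(\eta).$$

*Proof.* Fix a readout $F$. Put $F_n=F$ and $F_{m-1}=P_mF_m$. Then

$$\mathbb EF(h_n)=\mathbb EF_{m-1}(h_{m-1}),\qquad\mathbb EF(h_n^{-m})=\mathbb EF_m(h_{m-1}).$$

Let $v_m=P_m(F_m^2)-F_{m-1}^2$, the variance of $F_m$ under $P_m(h,\cdot)$. By telescoping, $\sum_m\mathbb Ev_m(h_{m-1})\le1$. Therefore

$$\sum_m\mathbb P\big(v_m(h_{m-1})>\eta/q^2\big)\le q^2/\eta.$$

For $j=0,\dots,q$, define

$$E_{m,j}=\big\{h:\ \lfloor qF_m(h)\rfloor=j,\ \ |F_m(h)-F_{m-1}(h)|\ge2/q,\ \ v_m(h)\le\eta/q^2\big\}.$$

If $h,h'\in E_{m,j}$, then $|F_m(h')-F_{m-1}(h)|\ge1/q$. Chebyshev's inequality gives $P_m(h,E_{m,j})\le q^2v_m(h)\le\eta$. So $E_{m,j}$ is $\eta$-escaping. Finally, pointwise,

$$|F_m-F_{m-1}|\le\frac2q+1_{\{v_m>\eta/q^2\}}+\sum_{j=0}^q1_{E_{m,j}}.$$

Evaluate this at $h_{m-1}$, take expectations, and average over $m$. ∎

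*Proof of Theorem 1.* For $q\ge2$, take $\gamma=q^{-2}$ in Lemma 3(b). Lemma 4 gives $\limsup_n\mathcal I_n\le2/q+4(q+1)/q^2$. Let $q\to\infty$. ∎

*Proof of Corollary 1.* Put $v=(\delta\sigma_1/\sigma_2)\mathbf 1$ and $\tilde h_m=h_m+mv$. The scheme becomes

$$\tilde h_m=\tilde h_{m-1}+\big(g_{w_m}(\tilde h_{m-1}-(m-1)v)+v\big)\odot(\mathbf 1+\tau\xi_m).$$

These kernels are $1/\tau$-admissible, and (3) holds. The $m$th kernel depends only on $m$ and $w_m$.

Let $p_m(w)$ be the expectation of the readout $F(\cdot-nv)$ when the $m$th kernel is omitted. It does not depend on $w_m$. Apply Theorem 1 to each infinite word, and then use bounded convergence over a uniformly random infinite word. This gives $\frac1n\sum_m\mathbb E|p(w)-p_m(w)|\to0$. The word $w^{(m)}$ has the same law as $w$, and $p_m(w^{(m)})=p_m(w)$. The triangle inequality finishes the proof. ∎

## C Language Recognition: Proof of Theorem 2

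### C.1 From Insensitivity to DA

Consider the following property of $L$.

**(S)** For every infinite word $w_1w_2\cdots$, the number of critical positions among the first $n$ positions of $w_1\cdots w_ny$ is $o(n)$, uniformly in $y\in\Sigma^*$.

Statement 3 clearly implies (S). So does statement 1. Indeed, the probability of acceptance after reading $y$ from a state $h$ is itself a readout, as a function of $h$. The number of critical positions in (S) is therefore at most $n\mathcal I_n/\Delta$, and Theorem 1 applies.

**Lemma 5.** *If (S) holds, then $L$ is regular.*

*Proof.* Call a word $x$ *reducible* if, for all words $y$ and $y'$, some position of $x$ is critical neither in $xy$ nor in $xy'$. Every extension of a reducible word is reducible. By (S), every infinite word has a reducible prefix. By König's lemma, only finitely many words are irreducible.

Suppose that $1_L(xy)=1_L(xy')$ for all irreducible $x$. We show by induction on length that this holds for all $x$. If $x$ is reducible, delete a position as in the definition to obtain $x^-$. Then

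$$1_L(xy)=1_L(x^-y)=1_L(x^-y')=1_L(xy').$$

Consequently there are only finitely many sets $\{x:xy\in L\}$. By the Myhill–Nerode theorem, the reversal of $L$ is regular, and hence so is $L$. ∎

**Lemma 6.** *If $L$ is regular and not in DA, there are words $x,u,y$ such that, for all $k\ge3$, the word $xu^ky$ has at least $k-2$ critical positions within $u^k$.*

*Proof.* Let $\pi$ be the syntactic morphism. Write $u^-$ for any word obtained from $u$ by deleting one letter. Suppose that $e\,\pi(u^-)\,e=e$ whenever $e=\pi(u)$ is idempotent.

Fix such a word $u$. If $e\,\pi(v)\,e=e$, then $\pi(uvu)=e$, and the supposition applied to $uvu$ gives $e\,\pi(v^-)\,e=e$. Starting from $v=u$ and deleting letters one at a time, we get $e\,\pi(v)\,e=e$ for every factor $v$ of $u$. This implies the identity defining DA, a contradiction.

So $e\,\pi(u^-)\,e\ne e$ for some $u$ with $e=\pi(u)$ idempotent. Choose $x,y$ such that exactly one of $xuy$ and $xuu^-uy$ lies in $L$. In $xu^ky$, the corresponding position is critical in each of the $k-2$ inner copies of $u$. ∎

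The conclusion of Lemma 6 contradicts (S) for the infinite word $xuuu\cdots$. Thus (S) implies statement 4.

Next, 4 implies 3. Both $L$ and its complement are finite unions of monomials. Deleting a letter other than the marked letters $a_1,\dots,a_k$ keeps a word inside its monomial. So the largest degree bounds the number of critical positions.

Since 2 implies 1, it remains to show that 4 implies 2.

### C.2 Circuits with Bounded Certificates

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. A *circuit* on $k$ neurons consists of maps $\Theta_a:\mathbb R^k\to[0,1]^k$ for $a\in\Sigma$ and an output map $O:\mathbb R^k\to[0,1]$. All of them are polynomials in $\chi(h^1),\dots,\chi(h^k)$.

A *run* on $w_1\cdots w_n$ is an arbitrary sequence $h_0,\dots,h_n\in\mathbb R^k$. Its *targets* are $\theta_0=0$ and $\theta_m=\Theta_{w_m}(h_{m-1})$. A pair $(i,m)$ is *good* if

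$$|h_l^i-\theta_m^i|\le\tfrac14\quad\text{for every }l\ge m\text{ with }\theta_m^i=\theta_{m+1}^i=\dots=\theta_l^i.$$

The circuit *certifies* $L$ if, for some $C_L$, every word $w$ has a *certificate*. This is a set of at most $C_L$ pairs such that $O(h_n)=1_L(w)$ for every run on $w$ in which those pairs are good.

We use the following *holding rule*, which is immediate by induction. Suppose $(i,m)$ is good and $\theta_m^i\in\{0,1\}$. Suppose also that for $m<l\le m'$, the target $\theta_l^i$ equals either $\theta_m^i$ or $\chi(h_{l-1}^i)$. Then $\chi(h_l^i)=\theta_m^i$ for $m\le l\le m'$.

**Lemma 7.** *Every language in DA is certified by a circuit.*

*Proof.* *Degree zero.* For $A^*$, use one neuron $z$. Its target is $\chi(z)$ on letters of $A$ and $1$ on other letters, and the output is $1-\chi(z)$. If $w\in A^*$, the certificate is $(z,0)$. Otherwise it is $(z,m)$, where $w_m$ is the first letter outside $A$.

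*Unions.* Run two circuits side by side, with output $1-(1-O^1)(1-O^2)$, and combine their certificates. For the empty language take $O=0$.

*Products.* Let $L_1$ and $L_2$ be certified by circuits $(\Theta^1,O^1)$ and $(\Theta^2,O^2)$, with states $h'$ and $h''$. We certify $L_1aL_2$ when the words of $L_1$, or those of $L_2$, avoid the letter $a$. The table gives the targets on reading a letter $b$.

| Neuron | $L_1$ avoids $a$ | $L_2$ avoids $a$ |
|---|---|---|
| $h'$ | $\Theta_b^1(h')$ | $\Theta_b^1(h')$ |
| $z$ | $1$ if $b=a$, else $\chi(z)$ | not used |
| $y$ | $\chi(z)\chi(y)+(1-\chi(z))O^1(h')$ | $O^1(h')$ if $b=a$, else $\chi(y)$ |
| $h''$ | $\chi(z)\Theta_b^2(h'')$ | $0$ if $b=a$, else $\Theta_b^2(h'')$ |
| Output | $\chi(z)\chi(y)O^2(h'')$ | $\chi(y)O^2(h'')$ |

If $w$ contains no $a$, the pair $(z,0)$ or $(y,0)$, respectively, forces output $0$.

Otherwise, let $m$ be the position of the first $a$ in the first case, and of the last $a$ in the second. Write $w=w'aw''$ accordingly. Then $w\in L_1aL_2$ exactly when $w'\in L_1$ and $w''\in L_2$. Take the certificate of $w'$, the certificate of $w''$ shifted by $m$, and the pair $(y,m)$. In the first case also take $(z,0)$ and $(z,m)$. By the holding rule, these two pairs force $\chi(z_l)=0$ for $l<m$ and $\chi(z_l)=1$ for $l\ge m$.

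In both cases, $h'_0,\dots,h'_{m-1}$ is a run of the first circuit on $w'$. So the target of $y$ at time $m$ is $1_{L_1}(w')$, and the holding rule gives $\chi(y_n)=1_{L_1}(w')$. The target of $h''$ at time $m$ is $0$, and $h''_m,\dots,h''_n$ is a run of the second circuit on $w''$. Good pairs remain good in these shorter runs. The output is therefore $1_{L_1}(w')\,1_{L_2}(w'')$.

*Unambiguous monomials.* We induct on the degree, using the standard decomposition (see [13]). Let $A_0^*a_1\cdots a_kA_k^*$ be unambiguous, with $k\ge1$. Some $a_i$ lies outside $A_0\cap A_k$, since otherwise $(a_1\cdots a_k)^2$ has two factorizations.

Suppose some $a_i\notin A_0$. Take the least such $i$, and put $a=a_i$ and $A'_j=A_j\setminus\{a\}$. Splitting each word at its first $a$ writes the monomial as the union of

$$\big(A_0'^*a_1\cdots a_{i-1}A_{i-1}'^*\big)\,a\,\big(A_i^*a_{i+1}\cdots a_kA_k^*\big)$$

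and, for each $1\le j<i$ with $a\in A_j$,

$$\big(A_0'^*a_1\cdots a_jA_j'^*\big)\,a\,\big(A_j^*a_{j+1}\cdots a_kA_k^*\big).$$

Each bracketed factor has degree less than $k$. It is unambiguous, because two factorizations would extend to two in the original monomial. The left factors avoid $a$. If instead some $a_i\notin A_k$, the mirror argument gives right factors that avoid $a$. The constructions above complete the induction. ∎

### C.3 The Noisy Implementation

Let a circuit certify $L$, and first suppose $\tau\le1/2$. Take $g_a(h)=\Theta_a(h)-h$ and $h_0=0$. Then (2) reads

$$h_m=\theta_m+\tau(\theta_m-h_{m-1})\odot\xi_m.$$

Targets lie in $[0,1]$. Induction on $m$ gives

$$\mathbb E(h_m^i-\theta_m^i)^2\le\tau^2(1+2\tau)^2\le4\tau^2.$$

If the target of neuron $i$ is constant from time $m$ to time $l$, then

$$|h_l^i-\theta_m^i|=|h_m^i-\theta_m^i|\prod_{j=m+1}^l\tau|\xi_j^i|.$$

The right side has second moment at most $4\tau^{2+2(l-m)}$. By Chebyshev's inequality and a union bound over $l$, any given pair fails to be good with probability at most $64\tau^2/(1-\tau^2)\le90\tau^2$.

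Replacing $h_n$ by $\theta_n$ gives another run, in which good pairs stay good. Hence $O(\theta_n)=1_L(w)$ whenever the pairs of the certificate are good. Add an output neuron whose target on the letter $a$ is $O(\Theta_a(h))$. Initialize it to the value of $1_L$ at the empty word, and accept when it exceeds $1/2$. The same second-moment bound applies to this neuron. The total error is at most $90(C_L+1)\tau^2$, at every length.

For general $\tau$, make $r$ copies of each neuron, and let $\bar h$ be the vector of averages over copies. Give every copy of neuron $i$ the drift $g_a^i(\bar h)$. Then $\bar h$ follows (2) with $\tau/\sqrt r$ in place of $\tau$. Any $r\ge90(C_L+1)\tau^2/\beta$ gives error at most $\beta$. The drift is smooth and Lipschitz, and the readout is a half-space. This proves Theorem 2. ∎

**Zoneout.** The implementation used only independence and the first two moments of the noise, so it applies to zoneout. For the upper bound, note that zoneout has $P(h,\{h\})\ge\eta_0$ for a constant $\eta_0>0$. Every $\eta$-escaping set with $\eta<\eta_0$ is then empty. Lemma 4 alone gives $\mathcal I_n\to0$.

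## D The Role of the Hypotheses: Proof of Proposition 1

Identify $\Sigma$ with $\{1,\dots,k\}$. Give the empty word the code $1$. If $w$ has code $j$, give $wa$ the code $j'=(k+1)j+a$. Distinct words have distinct codes, and $j<j'\le(2k+1)j$. The intervals $I_j=[j^2-j,\,j^2+j)$ partition $[0,\infty)$.

Let $D$ be large, and put $h_0=D$. In each construction, the drift is zero where it is not specified. The readout accepts the states that represent codes of words in $L$.

(a) Let the additive noise have standard deviation $s$. A state $h$ represents $j$ if $h/D\in I_j$, and then $g_a(h)=Dj'^2-h$. Since $j^2\le2(j^2-j)+1$, this drift has linear growth. The next state fails to represent $j'$ with probability at most $s^2/(Dj')^2$. Codes increase along the input, so the total error is at most $s^2/D^2$.

(b) A state $h$ represents $j$ if $\log_D|h|\in I_j$, and then $g_a(h)=D^{j'^2}$. The same inequality shows that this drift has polynomial growth. The next state divided by $D^{j'^2}$ is Gaussian, with mean in $[0,2]$ and variance $\tau^2$. Its absolute value lies outside $[D^{-j'},D^{j'})$ with probability at most $(2+\tau+\tau^{-1})D^{-j'}$. The total error is at most $(2+\tau+\tau^{-1})/(D-1)$.

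Both bounds tend to zero as $D\to\infty$. ∎

## E The Memory Horizon: Proof of Theorem 3

**Upper bound.** Let $\tau\le1$. The kernels are $\kappa$-admissible with $\kappa=1/\tau$, and (3) holds with $C=1+2\sqrt d$ and $G=1+2K$.

Take $x,u,y$ from Lemma 6, and put $\alpha=1/(2|u|)$, where $|u|$ is the length of $u$. For large $k$, the word $xu^ky$ of length $n$ has at least $\alpha n$ critical positions. If the network has error at most $1/3$ up to length $n$, then $\mathcal I_n\ge\alpha/3$ along this word.

Choose an integer $q\ge24/\alpha$, and choose $\gamma$ with $3\gamma(q+1)\le\alpha/12$. Define $\eta$ by (6). By Lemma 3(a), $V_n(\eta)\le3\gamma$ for all $n\ge n_0$, where $n_0$ depends only on $L$ and $d$. Lemma 4 then gives

$$\frac\alpha3\le\frac\alpha6+\frac{q^2}{\eta n}.$$

So $n\le6q^2/(\alpha\eta)$. The lengths of the words $xu^ky$ form an arithmetic progression, and hence $T=O(1/\eta)$, with a constant independent of $\tau$.

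Since $B=O(\tau^{-2})$, the quantity $J$ in (6) is bounded by a fixed power of $1/\tau$ as $\tau\to0$. Therefore

$$\log\frac1\eta=d\log\frac1c+d\log(2dJ^2)=\frac d2\Big(1+\frac1\tau\Big)^2+O\Big(\log\frac1\tau\Big).$$

This proves $\limsup_{\tau\to0}\tau^2\log T\le d/2$.

**Lower bound.** Take a deterministic automaton for $L$ with states $0,\dots,Q-1$ and initial state $0$. Fix $D\ge2+\sqrt d$. A nonzero vector $h$ has *level* $\ell\in\mathbb Z$ if

$$D^{2\ell-1}\le\|h\|_\infty<D^{2\ell+1}.$$

It then represents the automaton state $\ell\bmod Q$, and the readout accepts the vectors that represent final states. The initial vector $h_0$ has level $0$.

On the letter $a$, let $\ell'\in\{\ell+1,\dots,\ell+Q\}$ be congruent modulo $Q$ to the next automaton state. Put $g_a(h)=D^{2\ell'}\mathbf 1$ and $g_a(0)=0$. Assumption A holds whenever $K\ge\sqrt d\,D^{2Q+1}$.

The next vector is $D^{2\ell'}(\mathbf 1+\tau\xi+\zeta)$, where $\|\zeta\|_\infty<1/D$. Its level can be too low only if $\tau\xi^i<-(1-2/D)$ for every $i$. Its level can be too high only if $\tau|\xi^i|\ge D-2\ge\sqrt d$ for some $i$. By the Gaussian tail bound, each step fails with probability at most

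$$(2d+1)\exp\Big(-\frac{d(1-2/D)^2}{2\tau^2}\Big).$$

A union bound over the steps gives

$$\liminf_{\tau\to0}\tau^2\log T\ge\frac d2\Big(1-\frac2D\Big)^2.$$

As $K\to\infty$, we may let $D\to\infty$. Together with the upper bound, this proves Theorem 3. ∎
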